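# When Does FIRM Settle? A Sharp Regularization Threshold for Federated In-client Multi-objective Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated multi-objective alignment must trade off conflicting goals while communicating little. In FIRM (Nourzad et al., 2025), every client resolves its own gradient conflicts through a regularized subproblem, and the server averages the results. The existing guarantee bounds a time-averaged stationarity gap. It leaves open whether training ever commits to one trade-off. We answer this question for smooth, strongly convex losses. Let $\kappa$ be the condition number, $R$ the conflict between objectives, $\zeta$ the data heterogeneity and $B$ the batch size. As $\zeta/R\to0$, the critical regularization is

$$\beta_\star=(1+o(1))\,\frac{\kappa-1}{2\sqrt\kappa}\cdot\frac{R\zeta}{B}.$$

Above it, the last iterate converges globally to a unique model, at a linear rate when gradients are exact. Below it, two clients with $M$ objectives can reproduce any smooth dynamics on an $(M-1)$-dimensional ball. This gives multiple stable outcomes for two objectives, limit cycles for three and chaos for four. In these examples the Pareto stationarity gap decays exponentially, so the usual metric does not detect the failure.

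## 1 Introduction

Aligning a language model means choosing a balance among goals such as helpfulness, harmlessness and brevity. Many balances are Pareto optimal, and they describe very different models. An alignment procedure should therefore reach the Pareto front and also come to rest at a reproducible place.

When data are distributed, conflicts can be resolved at the server (Yang et al., 2023; Askin et al., 2024) or inside the clients. FIRM (Nourzad et al., 2025) takes the second route. Each client solves a regularized subproblem of the Multiple-Gradient Descent Algorithm (MGDA) and uploads one model. The regularizer limits the *disagreement drift* between the clients' weights, and it encodes a preference over the objectives. For a single client with strongly convex losses, any positive regularization selects a unique limit. The server, however, averages directions that were built from different weights. This raises a question:

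*How much regularization makes the federation settle on one model, and what can happen with less?*

Our **first contribution** is a global last-iterate convergence theorem. To leading order, it requires only $\beta B>\frac{\kappa-1}{2\sqrt\kappa}R\zeta$, where $\beta$ is the regularization strength. It needs neither bounded gradients nor growing batches. It also covers $\beta\ll R^2$, where the weights respond strongly to the gradients.

Our **main theoretical contribution** is that this threshold is sharp, including its constant, and that the dynamics below it are unrestricted. Given a smooth vector field on a ball, we construct two strongly convex clients whose averaged update follows that field exactly, after rescaling. Their pooled losses are fixed quadratics. In one instance, both clients converge to the same model when trained alone. Trained together, they circle the Pareto set forever from almost every initialization.

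In summary, the product $\beta B$ separates a regime with one predictable outcome from a regime in which convexity says nothing about the long-run dynamics.

**Other related works.** Appendix A discusses earlier results and the origins of our tools.

## 2 Problem Formulation

We minimize losses, which play the role of negative returns. There are $M\ge2$ objectives and $C$ data sources. Source $c$ has losses $f^c_1,\dots,f^c_M:\mathbb R^d\to\mathbb R$.

**1) Federated Workflow.** A *batch* $\xi$ consists of $B$ independent uniform draws from $\{1,\dots,C\}$, and $f_j^\xi$ is the average of the corresponding losses. The in-client solver of Section 3 turns the $M$ batch gradients into a direction $g^\xi(\theta)$. The *server field* is

$$F(\theta)=\mathbb E\,g^\xi(\theta).$$

This model covers both causes of disagreement drift.

- *Heterogeneity.* Let the sources be clients and take $B=1$. Then $\theta\mapsto\theta-\alpha F(\theta)$ is one round of FIRM with exact gradients and one local step.
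- *Sampling noise.* Let the sources be examples in a common dataset. Then $F$ is the expected update of clients that use mini-batches of size $B$.

**2) Global Objective.** The pooled losses are $\bar f_j=\frac1C\sum_c f^c_j$. A preference is a vector $p$ in the simplex $\Delta_M$ with $p_{\min}=\min_jp_j>0$. We write $\theta_p$ for the minimizer of $\sum_jp_j\bar f_j$.

**3) Performance Metric.** The usual metric is the Pareto stationarity gap $\min_{\lambda\in\Delta_M}\|\sum_j\lambda_j\nabla\bar f_j(\theta)\|^2$. We study a different property.

**Definition 2.1 (Settling).** FIRM *settles* if there is one point $\theta^*$ to which every solution of $\dot\theta=-F(\theta)$ converges.

We use the flow so that a failure cannot be blamed on the step size. Our convergence theorem also treats the discrete iterations.

## 3 The FIRM Update

**1) Regularized MGDA.** On a batch $\xi$, the client computes

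$$\lambda^\xi=\arg\min_{\lambda\in\Delta_M}\ \underbrace{\Big\|\sum_j\lambda_j\nabla f^\xi_j\Big\|^2}_{\text{MGDA}}+\underbrace{\beta\sum_j\frac{\lambda_j^2}{p_j}}_{\text{regularization}},\qquad g^\xi=\sum_j\lambda^\xi_j\nabla f_j^\xi .\tag{1}$$

This is the preference regularizer of Nourzad et al., with its scale $\beta>0$ separated from $p$. The ridge $\beta_0\|\lambda\|^2$ corresponds to uniform $p$ and $\beta=\beta_0/M$. Optimality gives $\langle\nabla f^\xi_j,g^\xi\rangle\ge\|g^\xi\|^2-\beta/(4p_j)$, so conflict avoidance favors a small $\beta$.

**2) Centered Weights.** Write $\lambda_j=p_j(1+s_j)$. Then $s$ lies in $\mathcal U=\{s:\sum_jp_js_j=0\}$, which we equip with the inner product $\sum_jp_js_js_j'$. Norms and adjoints involving $\mathcal U$ use this inner product, and linear maps carry the operator norm. Define

$$m^\xi=\sum_jp_j\nabla f^\xi_j,\qquad H^\xi s=\sum_jp_js_j\nabla f^\xi_j\quad(s\in\mathcal U).$$

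Problem (1) becomes

$$s^\xi=\arg\min_{s\in S}\ \|m^\xi+H^\xi s\|^2+\beta\|s\|^2,\qquad S=\{s\in\mathcal U:s_j\ge-1\ \forall j\},$$

with $g^\xi=m^\xi+H^\xi s^\xi$. Its first-order optimality condition reads

$$\langle m^\xi+H^\xi s',g^\xi\rangle\ge\|g^\xi\|^2+\beta\|s^\xi\|^2-\beta\langle s^\xi,s'\rangle\qquad\text{for all }s'\in S.\tag{2}$$

Taking $s'=0$ shows that $\langle m^\xi,g^\xi\rangle>0$ whenever $m^\xi\ne0$. A lone client therefore descends its preference-weighted loss, and under strong convexity it settles for every $\beta>0$.

## 4 Theoretical Analysis

### 4.1 Theoretical Setup and Assumptions

Let $m^c,H^c$ and $\bar m,\bar H$ be the objects above for source $c$ and for the pooled losses.

**Assumption 4.1 (Convexity and Smoothness).** Each $f_j^c$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f^c_j\preceq LI$ and $0<\mu<L$.

**Assumption 4.2 (Bounded Heterogeneity).** For some $\zeta>0$, all $c$ and all $\theta$,

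$$\|m^c-\bar m\|^2+\|H^c-\bar H\|^2\le\zeta^2.$$

This follows from the bound $\sum_jp_j\|\nabla f^c_j-\nabla\bar f_j\|^2\le\zeta^2$, a weighted form of the Frobenius condition of Nourzad et al.

**Assumption 4.3 (Conflict at the Target).** $\|\bar H(\theta_p)\|\le R$ for some $R>0$.

Equivalently, $\sum_jp_j\nabla\bar f_j\nabla\bar f_j^\top\preceq R^2I$ at the single point $\theta_p$. Throughout, we write

$$\kappa=\frac L\mu,\qquad q=\frac{\kappa-1}{2\sqrt\kappa},\qquad Q=\max\{\kappa,\,B,\,1/p_{\min}\}.$$

### 4.2 Results and Convergence Analysis

**Theorem 4.4 (Convergence Above the Threshold).** *Under Assumptions 4.1–4.3, suppose that*

$$\gamma:=1-\underbrace{\frac{qR\zeta}{\beta B}}_{\text{disagreement feedback}}-\underbrace{20\,\zeta\sqrt{Q/\beta}}_{\text{lower order}}>0,\tag{3}$$

*and put $\gamma_0=\min\{\gamma,\frac14\}$. Then $F$ has a unique zero $\theta^*$, and FIRM settles there. The point $\theta^*$ minimizes the frozen-weight loss*

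$$\Phi(\theta)=\mathbb E\sum_j\lambda_j^\xi(\theta^*)f^\xi_j(\theta).$$

*Moreover:*

*(a) If $\theta_{t+1}=\theta_t-\alpha F(\theta_t)$ with $0<\alpha\le\gamma_0/L$, then*

$$\Phi(\theta_t)-\Phi(\theta^*)\le\Big(1-\frac{\alpha\gamma_0\mu}{4(1+R_0/\sqrt\beta)^2}\Big)^t\big(\Phi(\theta_0)-\Phi(\theta^*)\big),$$

*where $R_0$ is the maximum of $\|\bar H\|$ on the compact set $\{\Phi\le\Phi(\theta_0)\}$.*

*(b) Suppose each round averages $g^\xi(\theta_t)$ over a fixed number of fresh batches, with positive steps satisfying $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then $\theta_t\to\theta^*$ almost surely.*

*(c) Let $B=1$, and let every client take $K$ local steps per round. Fix a bounded set of initializations. For all sufficiently small $\alpha$, the runs from this set converge geometrically to one common point.*

**Proof:** See Appendix D.

The next result shows what replaces convergence. Call a smooth field $V:\mathbb R^k\to\mathbb R^k$ *admissible* if $V(x)=-x$ for $\|x\|\ge1$. Every smooth field on a smaller closed ball has an admissible extension.

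**Theorem 4.5 (Arbitrary Dynamics Below the Threshold).** *Fix $\mu,L,p$, an integer $1\le k\le M-1$, an admissible field $V$ on $\mathbb R^k$ and $\vartheta\in(0,1)$. There is $c_0=c_0(\kappa,p,V,\vartheta)>0$ with the following property. Suppose that*

$$B(\beta+\zeta^2)\le\vartheta\,qR\zeta,\qquad\text{and put}\qquad r=\frac{c_0R\zeta^2}{\mu B(\beta+\zeta^2)}.\tag{4}$$

*Then there are two sources with smooth losses on $\mathbb R^k\times\mathbb R^k$ that satisfy Assumptions 4.1–4.3. Their pooled losses are quadratics independent of $V$. In the coordinates $\theta=r(x,y)$:*

*(a) The zeros of $F$ are exactly the points with $V(x)=0$ and $y=0$.*

*(b) Every solution of $\dot\theta=-F(\theta)$ enters, in finite time, a forward-invariant ellipsoid containing the unit ball. On this ellipsoid, $\dot x=\nu V(x)$ for a constant $\nu>0$, and $y$ decays exponentially.*

*(c) Along every solution, the Pareto stationarity gap decays exponentially.*

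**Proof:** See Appendix E.

Fix $\mu,L,p,B,R,\zeta$. Let $\beta_\star$ be the least nonnegative number such that, for every $\beta>\beta_\star$, FIRM settles on all instances satisfying the assumptions, for all $d$ and $C$.

**Corollary 4.6 (Sharp Threshold).**

$$\frac{qR\zeta}B-\zeta^2\ \le\ \beta_\star\ \le\ \frac{qR\zeta}B+20\,\zeta\sqrt{\frac{QqR\zeta}{B}}+400\,Q\zeta^2 .$$

*In particular, $\beta_\star=(1+o(1))\,qR\zeta/B$ as $\zeta/R\to0$ with $\kappa,p,B$ fixed. For every $0<\beta<qR\zeta/B-\zeta^2$, there are two-source instances with:*

- *two attracting rest points, if $M\ge2$;*
- *a periodic orbit that attracts almost every initialization, if $M\ge3$;*
- *a copy of the Lorenz attractor, if $M\ge4$.*

**Proof:** See Appendix F.

**Remark 4.7 (Size of the Effect).** The Pareto set in Theorem 4.5 has scale $R/\mu$. For fixed $\kappa,p,V,\vartheta$, the motion covers a fraction of order $\zeta^2/(B(\beta+\zeta^2))$ of that scale. This fraction is constant when $B=1$ and $\beta\le\zeta^2$. If $V(0)=0$, each of the two clients would converge to $\theta_p$ on its own.

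**Comparing to Nourzad et al. (2025).** Their theorem allows nonconvex objectives and bounds an averaged stationarity gap for an actor-critic variant with smoothed weights. By Theorem 4.5(c), even a vanishing gap does not imply settling. Their stability lemma makes the weights $O(1/\beta)$-Lipschitz in the gradients. Using it to treat FIRM as perturbed gradient descent calls for $\beta$ at least of the order of the squared gradient norm, however small $\zeta$ is. The threshold found here vanishes linearly with $\zeta$. It also makes precise their suggestion that regularization and batch size act together.

**Proof Sketch.** At interior weights, each client satisfies $(H^\xi)^\top g^\xi+\beta s^\xi=0$. Averaging gives

$$\bar H^\top F+\beta\,\mathbb Es^\xi+\Gamma=0,\qquad\Gamma=\mathbb E\big[(H^\xi-\bar H)^\top(g^\xi-F)\big].$$

Move along the Pareto set so that the mean weight changes by $\delta$. The regularizer pushes back with strength $\beta\delta$. The pooled gradient changes by about $R\delta$ at most. A Kantorovich-type inequality limits the spread of the individual gradient changes to about $qR\delta$. The covariance $\Gamma$ therefore changes by about $qR\zeta\delta/B$ at most. The threshold is where these two effects balance. The following lemma makes the comparison global.

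**Lemma 4.8 (Frozen Weights Give a Lyapunov Function).** *Under the hypotheses of Theorem 4.4, $F$ has a zero $\theta^*$, and the associated $\Phi$ satisfies, at every $\theta$,*

$$\langle\nabla\Phi,F\rangle\ge\gamma_0\max\Big\{\|F\|^2,\ \frac{\|\nabla\Phi\|^2}{4(1+\|\bar H\|/\sqrt\beta)^2}\Big\}.$$

For Theorem 4.5, we choose the clients' curvatures so that the two effects cancel exactly on a piece of the Pareto set. A small perturbation then dictates the motion on that piece.

## 5 A Worked Example

The mechanism is visible in closed form. Take $M=2$, $B=1$, $p=(\frac12,\frac12)$ and $(e_1,e_2)=(1,-1)$. Give two clients the losses

$$f_j^\pm(x,y)=x^2+\tfrac{99}2y^2+e_jx\pm\big(10^{-3}e_jy+9xy\big).$$

All Hessian eigenvalues lie in $[1,100]$. The origin minimizes both clients' preference-weighted losses. There, the client gradients differ from the pooled gradients by $0.1\%$. Unlike in Theorem 4.5, the heterogeneity here grows away from the origin.

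On the invariant axis $y=0$, both clients use the weights $(\frac{1-t}2,\frac{1+t}2)$, and

$$F=(2x-t,\,0),\qquad t=\operatorname{clip}_{[-1,1]}\frac{2.009\,x}{1.000001+\beta}.$$

**Fixed regularization.** For $\beta>0.004499$, trajectories on the axis return to the origin. For smaller $\beta$, every nonzero one tends to $x=\pm\frac12$, the minimizer of a single objective. The initialization decides which objective is dropped.

**Trace normalization.** The implementation of Nourzad et al. divides the Gram matrix by its mean diagonal entry and adds $0.005I$. On the axis this amounts to $\beta=0.0025(1.000001+85x^2)$. The origin is again unstable. Nonzero trajectories on the axis stop at $x\approx\pm0.097$, with weights near $(0.4,0.6)$ or $(0.6,0.4)$.

## 6 Conclusion

For strongly convex losses, in-client conflict resolution has a sharp transition at $\beta B\approx qR\zeta$. Above it there is one globally attracting model. Below it, two clients can produce arbitrary dynamics on the Pareto set.

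Several questions remain open. Our bounds on $\beta_\star$ match only as $\zeta/R\to0$. For sampled batches, the negative result concerns the expected update. The convergence theorem does not cover trace normalization, weight smoothing or nonconvex policy objectives, and it does not assert that $\theta^*$ is exactly Pareto stationary.

## Impact Statement

This work is theoretical. It suggests monitoring the individual objectives during federated alignment, because a small stationarity gap can hide a trade-off that is still moving.

## References

- Askin, B., Sharma, P., Joshi, G., and Joe-Wong, C. Federated communication-efficient multi-objective optimization. arXiv:2410.16398, 2024.
- Bhatia, R. and Davis, C. A better bound on the variance. *Amer. Math. Monthly*, 2000.
- Charles, Z. and Rush, K. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.
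- Chen, L. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.
- Debreu, G. Excess demand functions. *J. Math. Econom.*, 1974.
- Désidéri, J.-A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- Fernando, H., Shen, H., Liu, M., Chaudhury, S., Murugesan, K., and Chen, T. Mitigating gradient bias in multi-objective learning. *ICLR*, 2023.
- Fliege, J. and Svaiter, B. F. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.
- Huang, C. and Chen, L. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.
- Liu, B., Liu, X., Jin, X., Stone, P., and Liu, Q. Conflict-averse gradient descent for multi-task learning. *NeurIPS*, 2021.
- Liu, S. and Vicente, L. N. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. arXiv:1907.04472, 2019.
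- Malinovskiy, G., Kovalev, D., Gasanov, E., Condat, L., and Richtárik, P. From local SGD to local fixed-point methods for federated learning. *ICML*, 2020.
- Nourzad, F., Roknilamouki, A., Ekici, E., Liu, J., and Shroff, N. FIRM: Federated in-client regularized multi-objective alignment for large language models. arXiv:2511.16992, 2025.
- Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. *ICML*, 2020.
- Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- Smale, S. On the differential equations of species in competition. *J. Math. Biol.*, 1976.
- Yang, H., Liu, Z., Liu, J., Dong, C., and Momma, M. Federated multi-objective learning. *NeurIPS*, 2023.
- Zhou, S., Zhang, W., Jiang, J., Zhong, W., Gu, J., and Zhu, W. On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*, 2022.

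# Appendix

Appendix A reviews related work. Appendices B and C collect notation and two lemmas. Appendices D, E and F prove Theorem 4.4, Theorem 4.5 and Corollary 4.6.

## A Related Work

**1) Centralized Multi-Objective Optimization.** MGDA goes back to Fliege and Svaiter (2000) and Désidéri (2012). Liu and Vicente (2019) analyze its stochastic version on strongly convex losses, using growing batches and a Lipschitz assumption on the weights. Zhou et al. (2022) show that this assumption can fail and that stochastic MGDA can miss the Pareto set. Fernando et al. (2023) combine a ridge with gradient tracking. Chen (2026) and Huang and Chen (2026) improve the stationarity rates under growing batches. These works address bias and stationarity, and do not give a threshold for the uniqueness or stability of the limit. The principle that anchoring MGDA to an average loss gives descent on that loss appears in Liu et al. (2021).

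**2) Federated Optimization.** The closest work is Nourzad et al. (2025), which introduced the algorithm and the notion of disagreement drift. Server-side methods (Yang et al., 2023; Askin et al., 2024) use common weights and have no such drift. For a single objective, deterministic FedAvg with small steps converges to a unique point on strongly convex losses, regardless of heterogeneity (Malinovskiy et al., 2020). Charles and Rush (2021) obtain periodic FedAvg dynamics from nonconvex losses and many local steps. Our examples use strongly convex losses and one local step.

**3) Sources of Ideas.** Theorem 4.5 is in the spirit of the Sonnenschein–Mantel–Debreu theorem on aggregate demand (Debreu, 1974). It also resembles Smale's (1976) embedding of arbitrary dynamics in competitive systems. Freezing the weights at a rest point parallels the analysis of stable points in performative prediction (Perdomo et al., 2020). Lemma C.1 is a form of the classical Kantorovich inequality, proved in the manner of Bhatia and Davis (2000).

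## B Preliminaries

We drop the superscript $\xi$ and regard $m,H,s,g$ as random variables. For such a variable $X$, write

$$\bar X=\mathbb EX,\qquad\tilde X=X-\bar X,\qquad\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}.$$

The subproblem is strongly convex, so $s$ and $g$ are locally Lipschitz in $\theta$. Comparing with $s=0$ gives $\|g\|\le\|m\|$. Hence $F$ is locally Lipschitz with linear growth, and its flow exists for all time.

By convexity, every batch satisfies $\|\tilde m\|^2+\|\tilde H\|^2\le\zeta^2$. In particular,

$$\|\tilde m+\tilde Hs'\|\le\zeta\sqrt{1+\|s'\|^2}\qquad(s'\in\mathcal U).\tag{5}$$

Averaging $B$ independent draws divides variances by $B$. So for fixed unit vectors $e\in\mathcal U$ and $e'\in\mathbb R^d$,

$$\operatorname{rms}(\tilde m)^2+\operatorname{rms}(\tilde He)^2\le\frac{\zeta^2}B,\qquad\operatorname{rms}(\tilde H^\top e')^2\le\frac{\zeta^2}B.\tag{6}$$

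## C Helpful Lemmas

**Lemma C.1 (Spread of Gradient Increments).** *Let $\Delta X=X(\theta)-X(\theta')$, and define $T\ge0$ by*

$$T^2=\frac1C\sum_{c,j}p_j\|\Delta\nabla f^c_j-\Delta\bar m\|^2.$$

*Then $T\le q\|\Delta\bar m\|$ and $\operatorname{rms}(\Delta H)\le T$. For every fixed unit vector $e\in\mathcal U$,*

$$\operatorname{rms}(\Delta\tilde m)^2+\operatorname{rms}(\Delta\tilde He)^2\le T^2/B.$$

*Proof.* Put $D=\|\theta-\theta'\|$ and $z=\|\Delta\bar m\|$. Every $\Delta\nabla f_j^c$ lies within $\frac{L-\mu}2D$ of $\frac{L+\mu}2(\theta-\theta')$. The bias–variance identity gives

$$T^2\le\Big(\frac{L-\mu}2D\Big)^2-\Big(\frac{L+\mu}2D-z\Big)^2=-\mu LD^2+(L+\mu)Dz-z^2.$$

The maximum of the right side over $D$ is $q^2z^2$.

Splitting the variance by source gives

$$T^2=\frac1C\sum_c\Big(\|\Delta m^c-\Delta\bar m\|^2+\sum_jp_j\|\Delta\nabla f^c_j-\Delta m^c\|^2\Big).$$

The inner sum is at least $\|\Delta H^c\|^2$, by Cauchy–Schwarz and $\sum_jp_js_j=0$. This proves the other two claims for $B=1$. Convexity and independence, respectively, extend them to all $B$. ∎

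**Lemma C.2 (Random Skew Systems).** *If $(I+J)X=Z$, where $J$ is random and skew-adjoint, then*

$$\operatorname{rms}(\tilde X)\le\operatorname{rms}(\tilde Z)+\operatorname{rms}(\tilde J\bar X).$$

*Proof.* Pair the equation with $\tilde X$ and take expectations. Since $\langle\tilde X,J\tilde X\rangle=0$ and $\mathbb E\tilde X=0$, we get $\mathbb E\|\tilde X\|^2=\mathbb E\langle\tilde X,\tilde Z-\tilde J\bar X\rangle$. Now apply Cauchy–Schwarz. ∎

## D Main Proof: Lemma 4.8 and Theorem 4.4

Dividing all losses by $\sqrt\beta$ reduces to the case $\beta=1$. It preserves the weights and $\kappa$, and it divides $R$ and $\zeta$ by $\sqrt\beta$. We use this normalization in Sections D.1–D.3.

Put $\varepsilon=\zeta\sqrt Q$ and $\tau=qR\zeta/B$. By (3) and the definition of $Q$,

$$\varepsilon<\tfrac1{20},\qquad\tau<1,\qquad q\zeta\le\tfrac\varepsilon2,\qquad\zeta\le\frac\varepsilon{\sqrt B},\qquad\zeta\le\varepsilon\sqrt{p_{\min}}.$$

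Define the following functions of $\theta$:

$$w=(g,s),\qquad v=\operatorname{rms}(w),\qquad G=1+\zeta+\|\bar H\|.$$

We treat the *inner region* $\mathcal N=\{\theta:v\le2\zeta\}$ and its complement separately.

### D.1 Existence of a Rest Point

For fixed $s'\in S$, average (2) and use (5) and Cauchy–Schwarz:

$$\langle\bar m+\bar Hs',F\rangle\ge v^2-\mathbb E\big\langle w,(\tilde m+\tilde Hs',s')\big\rangle\ge v^2-v\sqrt{\zeta^2(1+\|s'\|^2)+\|s'\|^2}.\tag{7}$$

On $\mathcal N$, the identity $\bar m=F-\mathbb E[Hs]$ gives $\|\bar m\|\le2\zeta G$. Lemma C.1 with $\theta'=\theta_p$ gives $\|\bar H\|\le R+q\|\bar m\|\le R+\varepsilon G$. Therefore

$$G\le\frac{R+2}{1-\varepsilon}\qquad\text{on }\mathcal N.\tag{8}$$

Thus $\bar m$ is bounded on $\mathcal N$, and $\mathcal N$ is bounded by strong convexity. Outside $\mathcal N$, inequality (7) with $s'=0$ gives $\langle\bar m,F\rangle>0$.

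Choose a sublevel set $\Omega$ of $\sum_jp_j\bar f_j$ whose interior contains $\mathcal N$ and $\theta_p$. Let $\Pi_\Omega$ be the projection onto it. By Brouwer's theorem, $\theta\mapsto\Pi_\Omega(\theta-F(\theta))$ has a fixed point $\theta^*\in\Omega$. At a boundary fixed point, $F$ would be a nonpositive multiple of $\bar m$, which is impossible. Hence $F(\theta^*)=0$.

Stars now denote values at $\theta^*$, and $\Delta X=X-X^*$. Inequality (7) with $s'=0$ gives $v^*\le\zeta$. We also have

$$\nabla\Phi=\mathbb E[m+Hs^*]=F-\mathbb E[H\Delta s],\qquad\nabla\Phi(\theta^*)=0.\tag{9}$$

### D.2 The Outer Region

Let $v>2\zeta$. Write $\nabla\Phi=\bar m+\bar H\bar s^*+\mathbb E[\tilde Hs^*]$. The last term has norm at most $\zeta^2$, and $\|\bar s^*\|\le\zeta$. Applying (7) with $s'=\bar s^*$ yields

$$\langle\nabla\Phi,F\rangle\ge v^2-v\zeta\big(\sqrt{2+\zeta^2}+\zeta\big)\ge v^2-\tfrac32\zeta v\ge\tfrac14v^2.$$

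Moreover $\|F\|\le v$, and (9) gives

$$\|\nabla\Phi\|\le v+(\|\bar H\|+\zeta)(v+\zeta)\le2(1+\|\bar H\|)v.$$

This proves Lemma 4.8 outside $\mathcal N$.

### D.3 The Inner Region

**Step 1: All weights are interior.** Let $\theta\in\mathcal N$. Some batch has a solution $w'=(g',s')$ with $\|w'\|\le2\zeta$. Use $s'$ as a competitor in the subproblem of any other batch. By (5),

$$\|w\|\le\|w'\|+2\zeta\sqrt{1+4\zeta^2}\le5\zeta.$$

So $|s_j|\le5\zeta/\sqrt{p_j}\le5\varepsilon<1$, and no constraint is active. Consequently $H^\top g+s=0$, or equivalently

$$(I+J)w=(m,0),\qquad J=\begin{pmatrix}0&-H\\H^\top&0\end{pmatrix}.\tag{10}$$

Here $J$ is skew-adjoint and $\|\tilde J\|=\|\tilde H\|\le\zeta$. Lemma C.2 gives $\operatorname{rms}(\tilde g)\le\operatorname{rms}(\tilde m)+2\zeta^2$. Together with (6), this shows that every fixed unit vector $e\in\mathcal U$ satisfies

$$\operatorname{rms}\big((\tilde He,\tilde g)\big)\le\zeta_1:=(1+2\varepsilon)\frac\zeta{\sqrt B}.\tag{11}$$

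These conclusions hold at both $\theta$ and $\theta^*$.

**Step 2: An exact identity.** Let $\Gamma=\mathbb E[\tilde H^\top\tilde g]$. Average $H^\top g+s=0$ at $\theta$ and at $\theta^*$, and subtract. Since $F^*=0$, we obtain $\bar H^\top F=-\Delta\bar s-\Delta\Gamma$. By (9),

$$\nabla\Phi=F-\bar H\Delta\bar s-\mathbb E[\tilde H\Delta\tilde s].\tag{12}$$

Put $n=\|\Delta\bar w\|=(\|F\|^2+\|\Delta\bar s\|^2)^{1/2}$. Pairing (12) with $F$ gives

$$\langle\nabla\Phi,F\rangle=n^2+\underbrace{\langle\Delta\bar s,\Delta\Gamma\rangle}_{\mathcal T_1}-\underbrace{\mathbb E\langle\tilde H^\top F,\Delta\tilde s\rangle}_{\mathcal T_2}.\tag{13}$$

**Step 3: Bounding $\mathcal T_1$ and $\mathcal T_2$.** Write $\Delta\bar s=\|\Delta\bar s\|e$ with $\|e\|=1$. Set $Y=\operatorname{rms}(\Delta\tilde He)$ and $\sigma=\operatorname{rms}(\Delta\tilde w)$. We split the increment of $\Gamma$ at the midpoint, which preserves the sharp constant:

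$$\langle e,\Delta\Gamma\rangle=\mathbb E\Big\langle\frac{\tilde H+\tilde H^*}2e,\Delta\tilde g\Big\rangle+\mathbb E\Big\langle\frac{\tilde g+\tilde g^*}2,\Delta\tilde He\Big\rangle.$$

By (11) and (6), respectively,

$$|\mathcal T_1|\le\zeta_1\|\Delta\bar s\|\sqrt{\operatorname{rms}(\Delta\tilde g)^2+Y^2},\qquad|\mathcal T_2|\le\zeta_1\|F\|\operatorname{rms}(\Delta\tilde s).$$

Cauchy–Schwarz now gives

$$|\mathcal T_1|+|\mathcal T_2|\le\zeta_1n\sqrt{\sigma^2+Y^2}.\tag{14}$$

**Step 4: Bounding the fluctuations.** Let $T$ be as in Lemma C.1 with $\theta'=\theta^*$. Subtracting the two copies of (10) gives

$$(I+J)\Delta w=(\Delta m,0)-(\Delta J)w^*.$$

Since $\|w^*\|\le5\zeta$, the last term has rms at most $5\zeta T$. Lemma C.2 yields $\sigma\le\operatorname{rms}(\Delta\tilde m)+5\zeta T+\zeta n$. By Lemma C.1,

$$\sqrt{\sigma^2+Y^2}\le(1+5\varepsilon)\frac T{\sqrt B}+\zeta n.\tag{15}$$

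Equations (12) and (15) give

$$\|\nabla\Phi\|\le(1+\|\bar H\|)n+\zeta\sigma\le Gn+2\zeta T.$$

By (9), we also have $\nabla\Phi=\Delta\bar m+\mathbb E[(\Delta H)s^*]$. Hence $\|\Delta\bar m\|\le Gn+3\zeta T$. Using $T\le q\|\Delta\bar m\|$ and $q\zeta\le\varepsilon/2$, we conclude that

$$T\le\frac{qGn}{1-2\varepsilon},\qquad\text{and therefore}\qquad\|\nabla\Phi\|\le2(1+\|\bar H\|)n.\tag{16}$$

**Step 5: Combining the bounds.** Substitute (15), (16) and (8) into (14):

$$\frac{|\mathcal T_1|+|\mathcal T_2|}{n^2}\le\frac{(1+2\varepsilon)(1+5\varepsilon)}{(1-\varepsilon)(1-2\varepsilon)}(\tau+\varepsilon)+(1+2\varepsilon)\varepsilon^2.$$

(If $n=0$, both terms vanish.) For $\varepsilon\le\frac1{20}$, the fraction on the right is at most $1+13\varepsilon$. Since $\tau<1$, the whole right side is at most $\tau+15\varepsilon\le1-\gamma$.

By (13), $\langle\nabla\Phi,F\rangle\ge\gamma n^2$. Together with $\|F\|\le n$ and (16), this proves Lemma 4.8. ∎

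### D.4 Final Convergence Analysis

We return to the original scale. The function $\Phi$ is $\mu$-strongly convex and $L$-smooth, with minimizer $\theta^*$. Put $U=\Phi-\Phi(\theta^*)$. Lemma 4.8 shows that $\theta^*$ is the only zero of $F$. Since $\|\nabla\Phi\|^2\ge2\mu U$, it also gives

$$\langle\nabla\Phi,F\rangle\ge\frac{\gamma_0\mu}{2(1+R_0/\sqrt\beta)^2}\,U\qquad\text{on }\{\Phi\le\Phi(\theta_0)\}.\tag{17}$$

Thus $U$ decays exponentially along the flow, and FIRM settles.

**Part (a).** For $\alpha\le\gamma_0/L$, smoothness and Lemma 4.8 give

$$U(\theta-\alpha F)\le U-\alpha\langle\nabla\Phi,F\rangle+\tfrac{L\alpha^2}2\|F\|^2\le U-\tfrac\alpha2\langle\nabla\Phi,F\rangle.$$

Now apply (17).

**Part (b).** Since $\|g\|\le\|m\|$, we have $\|g\|^2=O(1+U)$ uniformly over batches. So for some constant $A$,

$$\mathbb E[U_{t+1}\mid\theta_0,\dots,\theta_t]\le(1+A\alpha_t^2)U_t+A\alpha_t^2-\alpha_t\langle\nabla\Phi,F\rangle(\theta_t).$$

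The theorem of Robbins and Siegmund (1971) applies to such recursions with nonnegative terms and $\sum\alpha_t^2<\infty$. It states that, almost surely, $U_t$ converges and the subtracted terms are summable. The iterates are then bounded. Lemma 4.8 and $\sum\alpha_t=\infty$ force the limit of $U_t$ to be zero.

**Part (c).** One round is the map $I-\alpha KF_\alpha$, where

$$F_\alpha=\frac1{CK}\sum_c\sum_{i=0}^{K-1}g^c\circ(I-\alpha g^c)^{\circ i}.$$

As $\alpha\to0$, we have $F_\alpha\to F$ uniformly on compact sets. Near $\theta^*$ all weights are interior, so each $g^c$ is $C^1$ and the convergence holds in $C^1$.

Let $P=\nabla^2\Phi(\theta^*)$. Expanding Lemma 4.8 at $\theta^*$ shows that $P\,DF(\theta^*)$ has positive definite symmetric part. Hence there is a closed $P$-norm ball $\mathcal B$ about $\theta^*$ on which, for small $\alpha$, the round map is $(1-A_1\alpha)$-Lipschitz in that norm, with $A_1>0$ fixed. The map moves $\theta^*$ by $o(\alpha)$, so it is a contraction of $\mathcal B$ into itself.

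Fix a sublevel set of $\Phi$ containing the initializations. On this set, outside $\mathcal B$, inequality (17) and uniform convergence show that each round decreases $\Phi$ by at least a fixed multiple of $\alpha$. Every run therefore enters $\mathcal B$ and converges geometrically to its fixed point. ∎

## E Proof of Theorem 4.5

### E.1 The Construction

**Curvatures.** Let

$$a_1=\frac{2\mu L}{\mu+L},\qquad a_2=\frac{\mu^2+L^2}{\mu+L}.$$

Both lie in $[\mu,L]$. Direct computation gives

$$a_1+a_2=\mu+L,\qquad a_1a_2-q^2a_1^2=\mu L,\qquad q^2a_1\le a_2/2,\qquad a_1\le2\mu.$$

So the matrix $\begin{pmatrix}a_1&t\\t&a_2\end{pmatrix}$ has eigenvalues $\mu$ and $L$ when $|t|=qa_1$. For $|t|\le\sqrt\vartheta\,qa_1$, its eigenvalues lie in $[\mu+\delta,L-\delta]$, where $\delta/\mu>0$ depends only on $\kappa$ and $\vartheta$.

**Coupling strength.** Put $b=\sqrt\vartheta\,\zeta$. Let $\varsigma$ be the mean of $B$ independent uniform signs, so that $\mathbb E\varsigma^2=1/B$. Define

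$$N=R^2+\beta+\varsigma^2b^2,\qquad n_0=\mathbb E\frac1N,\qquad n_2=\mathbb E\frac{\varsigma^2}N,\qquad u=\frac{a_1(\beta n_0/n_2+b^2)}{Rb}.$$

We have $n_0-n_2\le\frac{1-1/B}{R^2+\beta}$ and $n_2\ge\frac1{B(R^2+\beta+b^2)}$. Hence

$$\frac{n_0}{n_2}\le B+\frac{(B-1)b^2}{R^2+\beta},\qquad\text{and so}\qquad\beta\frac{n_0}{n_2}+b^2\le B(\beta+\zeta^2).$$

By (4),

$$u\le\sqrt\vartheta\,qa_1,\qquad ur\le\frac{2c_0\zeta}{\sqrt\vartheta},\qquad\frac{\mu r}R\le c_0.\tag{18}$$

**Perturbation.** Choose a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3\sqrt\kappa]$, vanishes beyond some $\rho_1$, and satisfies

$$\rho|\chi'(\rho)|+\rho^2|\chi''(\rho)|\le\eta_1.$$

For any $\eta_1>0$, a sufficiently slow cutoff in $\log\rho$ has these properties. For $z=(x,y)\in\mathbb R^k\times\mathbb R^k$ and $\eta\in(0,1)$, put

$$\psi(z)=\chi(\|z\|)\,\langle y,\,x+\eta V(x)\rangle.$$

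The product rule gives, uniformly in $z$,

$$\nabla^2\psi=\chi\begin{pmatrix}0&I\\I&0\end{pmatrix}+O(\eta_1)+O_{\chi,V}(\eta).\tag{19}$$

We choose $\eta_1$, then $\eta$, and finally $c_0$, each sufficiently small. Every requirement below depends only on $\kappa,p,V,\vartheta$ and the earlier choices.

**Losses.** Since $k\le\dim\mathcal U$, there are $e_1,\dots,e_M\in\mathbb R^k$ with $\sum_jp_je_j=0$ and $\sum_jp_je_je_j^\top=I$. The map $Es=\sum_jp_js_je_j$ from $\mathcal U$ to $\mathbb R^k$ then satisfies $EE^\top=I$. For $\theta=(\theta_1,\theta_2)$, define

$$f^\pm_j(\theta)=\frac{a_1}2\|\theta_1\|^2+\frac{a_2}2\|\theta_2\|^2+R\langle e_j,\theta_1\rangle\pm\Big(b\langle e_j,\theta_2\rangle+ur^2\psi(\theta/r)\Big).$$

The pooled losses are the first three terms, and $\theta_p=0$. If $V(0)=0$, then $\nabla\psi(0)=0$. In that case the origin also minimizes each source's preference-weighted loss, as claimed in Remark 4.7.

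### E.2 Verifying the Assumptions

Take $\eta_1$ and $\eta$ so small that the error in (19) is at most $\delta/(qa_1)$. By (18), every Hessian then has its spectrum in $[\mu,L]$. This is Assumption 4.1.

Next, $\bar H=(RE,0)$ has norm $R$, which gives Assumption 4.3.

Finally, $H^\pm-\bar H=\pm(0,bE)$ and $m^\pm-\bar m=\pm ur\nabla\psi$. By (18), $\|ur\nabla\psi\|^2\le(1-\vartheta)\zeta^2$ for small $c_0$. Since $b^2=\vartheta\zeta^2$, Assumption 4.2 holds.

### E.3 Computing the Server Field

At $\theta=rz$, a batch with mean sign $\varsigma$ has $H=(RE,\varsigma bE)$ and $m=(m_1,m_2)$, where

$$m_1=r(a_1x+\varsigma u\nabla_x\psi),\qquad m_2=r(a_2y+\varsigma u\nabla_y\psi).$$

The minimizer of the subproblem over all of $\mathcal U$ is

$$s=-\frac{E^\top(Rm_1+\varsigma bm_2)}N,\qquad\text{with}\qquad\|s\|\le\frac{\|m\|}R.$$

For $\|z\|\le\rho_1$ we have $\|m\|=O_{\kappa,\psi}(\mu r)$. By (18), $\|s\|<\sqrt{p_{\min}}$ for small $c_0$. This minimizer is then interior to $S$, and

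$$g=\frac1N\Big((\beta+\varsigma^2b^2)m_1-\varsigma Rb\,m_2,\ \ (R^2+\beta)m_2-\varsigma Rb\,m_1\Big).$$

Terms that are odd in $\varsigma$ have mean zero. Our choice of $u$ gives

$$h:=n_2Rbu=a_1(\beta n_0+b^2n_2).$$

Therefore, for $\|z\|\le\rho_1$,

$$F(rz)=rh\,\big(x-\nabla_y\psi,\ \Lambda y-\nabla_x\psi\big),\qquad\Lambda=\frac{(R^2+\beta)a_2n_0}{n_2Rbu}.\tag{20}$$

We claim that $\Lambda\ge2$. The definition of $u$ gives $b\le Ru/a_1$. Hence $Rbu\le R^2u^2/a_1\le R^2q^2a_1\le R^2a_2/2$. The claim follows because $n_0\ge n_2$.

On $\|z\|\le3\sqrt\kappa$ we have $\chi=1$, and the flow of (20) is

$$\dot x=h\eta\,V(x),\qquad\dot y=-h\big((\Lambda-1)I-\eta\,DV(x)^\top\big)y.\tag{21}$$

Take $\eta\sup\|DV\|\le\frac12$. Then $\|y\|$ decays at rate at least $h/2$ in this ball.

### E.4 Global Attraction

Let $W(z)=\frac12(a_1\|x\|^2+a_2\|y\|^2)$. We show that

$$\langle\nabla W(z),F(rz)\rangle>0\qquad\text{whenever }\|z\|\ge2.\tag{22}$$

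If $\|z\|>\rho_1$, every batch has $m=r\nabla W(z)\ne0$. Then (22) follows from (2) with $s'=0$.

Now let $2\le\|z\|\le\rho_1$. For a function $\phi$, write $\mathcal D\phi=a_1\langle x,\nabla_y\phi\rangle+a_2\langle y,\nabla_x\phi\rangle$. Decompose

$$\psi=(1-\eta)\psi_0+\eta\psi_1,\qquad\psi_0=\chi\langle x,y\rangle,\qquad\psi_1=\chi\langle y,x+V(x)\rangle.$$

Since $\chi\le1$ and $\chi'\le0$,

$$\mathcal D\psi_0=2\chi W+(a_1+a_2)\chi'\frac{\langle x,y\rangle^2}{\|z\|}\le2W.$$

By (20) and $\Lambda\ge2$,

$$\frac{\langle\nabla W,F\rangle}{rh}\ge2W+a_2\|y\|^2-\mathcal D\psi\ge2\eta W+a_2\|y\|^2-\eta\,\mathcal D\psi_1.$$

If $\|x\|\ge1$, then $\mathcal D\psi_1=0$ by admissibility. Otherwise $\|y\|^2\ge3$, while $|\mathcal D\psi_1|=O_{\chi,V}(a_2)$. For small $\eta$, the right side is thus at least $2\eta W$ in both cases. This proves (22).

The ellipsoid $\{W\le3L\}$ contains $\{\|z\|\le2\}$ in its interior and lies in $\{\|z\|\le3\sqrt\kappa\}$. By (22) and compactness of the sublevel sets of $W$, every trajectory enters it in finite time and stays there. Together with (21), this proves parts (a) and (b), with $\nu=h\eta$.

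For part (c), take $s'=-(a_1r/R)E^\top x$. On the ellipsoid, $\|s'\|\le6c_0\sqrt\kappa$, so $s'\in S$ for small $c_0$. Since $\bar m+\bar Hs'=(0,a_2ry)$, the stationarity gap is at most $a_2^2r^2\|y\|^2$. This decays exponentially. ∎

## F Proof of Corollary 4.6

**Upper bound.** Put $X=qR\zeta/B$ and $Z=20\zeta\sqrt Q$. Condition (3) reads $\beta>X+Z\sqrt\beta$. The positive root of $t^2=X+Zt$ is at most $Z+\sqrt X$. So (3) holds whenever $\beta>X+Z\sqrt X+Z^2$.

**Lower bound and examples.** If $0<\beta<X-\zeta^2$, then (4) holds for some $\vartheta<1$. We apply Theorem 4.5 to three fields.

*Two rest points ($k=1$).* Choose $V$ with simple zeros at $0$ and $\pm\frac12$, and no others. The two outer zeros attract, so FIRM does not settle. This proves the lower bound on $\beta_\star$.

For $k=1$, the left side of Assumption 4.2 equals $\sum_jp_j\|\nabla f_j^\pm-\nabla\bar f_j\|^2$. The bounds on $\beta_\star$ therefore also hold under the weighted Frobenius condition. Moreover, $DF$ is diagonal and positive at both attracting points. For $B=1$, the contraction argument of Section D.4 shows that both persist for any fixed number of local steps when $\alpha$ is small.

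*A limit cycle ($k=2$).* Let $x^\perp$ be $x$ rotated by a right angle, and take

$$V(x)=A(\|x\|^2)\,x+A_0(\|x\|^2)\,x^\perp$$

with smooth $A$ and $A_0$. Let $A$ be positive on $[0,\frac14)$, negative on $(\frac14,\infty)$ and equal to $-1$ on $[1,\infty)$. Let $A_0(\frac14)=1$ and $A_0=0$ on $[1,\infty)$.

Every nonzero trajectory of $V$ approaches the periodic orbit $\|x\|=\frac12$. A FIRM trajectory can avoid the corresponding orbit only if it lies in $\{x=0\}$ at some integer time. The flow maps are locally bi-Lipschitz, so these initializations form a null set.

*Chaos ($k=3$).* Rescale the Lorenz system so that a compact trapping region lies in $\{\|x\|<\frac12\}$, and take an admissible extension. By (21), the FIRM flow on this region of $\{y=0\}$ is the rescaled Lorenz flow, and the transverse directions contract exponentially. ∎
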